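# A Memory–Size Trade-off for Online Bregman Clustering Coresets in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Chhaya, Choudhari, Dasgupta and Shit build lightweight coresets for Bregman clustering with an online filter that uses only $O(d)$ words of working space and never rereads its output. The size of their coreset grows as $\epsilon^{-2}$. We determine how much more working space is needed to improve on this.

Fix the dimension $d$, a $\mu$-similar Bregman divergence and a number $k\ge2$ of centers. Consider bounded-precision streams with a length bound $n\ge\epsilon^{-d-3}$. With $s$ bits of memory, where $s$ is at least polylogarithmic, and unrestricted running time, the optimal size of an online filter is
$$\tilde\Theta\big(\epsilon^{-2}s^{-3/d}+\epsilon^{-2d/(d+3)}+\epsilon^{-1}\big).$$
Hence the exponent $2$ cannot be lowered with polylogarithmic memory, even for two centers on a line, while memory $\epsilon^{-\delta}$ lowers it for every $\delta>0$. For $k$-means with $d\ge2$ and growing $k$, the optimal size is $\tilde\Theta(k\epsilon^{-2}s^{-3/d})$ for $s$ between explicit powers of $k$ and of $1/(k\epsilon)$. We also prove lower bounds for non-parametric coresets, and settle their online trade-off on the line.

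## 1 Introduction

Clustering with a Bregman divergence includes $k$-means as well as clustering under the Kullback–Leibler and Itakura–Saito divergences. On large inputs it is usual to first replace the data by a coreset, a small weighted subset on which every candidate solution has nearly the right cost.

Chhaya et al. [1] showed that a coreset with a small additive error can be selected by a very simple device. Their `ParametricFilter` remembers the running mean and a few other statistics. It either discards each arriving point or passes it on with a weight, and it never looks at that point again. Its working space is therefore far smaller than the coreset it produces.

The price is the $\epsilon^{-2}$ rate of independent sampling. In fixed dimension, discrepancy methods beat this rate for closely related problems [7, 8]. They do so by making the errors of different points cancel, and they hold at least a whole summary in memory. We ask whether that memory is necessary, and how much cancellation each bit of it buys.

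Let $\mathbf A$ be a stream of at most $n$ points in $\mathbb R^d$ with mean $\varphi$. Let $f_{\mathbf X}(\mathbf A)$ be its clustering cost for the centers $\mathbf X$. We require a weighted subset $\mathbf C$ such that, for all $\mathbf X$ with at most $k$ centers,
$$|f_{\mathbf X}(\mathbf C)-f_{\mathbf X}(\mathbf A)|\le\epsilon\big(f_{\mathbf X}(\mathbf A)+f_\varphi(\mathbf A)\big).\tag{1}$$
A *filter* reads the stream with $s$ bits of memory and writes $\mathbf C$ to a write-only output. It is *online* if it decides on each point upon arrival.

Throughout, $d$ and the $\mu$-similar divergence are fixed, $k\ge2$, $\epsilon$ is small, and $n\ge\epsilon^{-d-3}$. Coordinates have bounded precision, and $\tilde O$ hides powers of their bit length and of $\log(n/\epsilon)$. Our contributions are as follows.

- Every filter has size $\Omega(\epsilon^{-2}s^{-3/d}+\epsilon^{-2d/(d+3)})$, even if it may delay its output. An online filter pays a further factor $\log n$ (**Theorem 4.1**). So for constant $k$, the size bound of `ParametricFilter` is optimal up to logarithmic factors among all filters with polylogarithmic memory.
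- For $k$-means and $s\le c\,\epsilon^{-2d/(d+3)}$, the first term gains a factor $\min\{k,s^{(d-1)/(2d)}\}$ (**Theorem 4.2**).
- We give an online algorithm, `BalancedFilter` (**Theorem 5.1**). For constant $k$ and $s$ at least polylogarithmic, it shows that the optimal online size is $\tilde\Theta(\epsilon^{-2}s^{-3/d}+\epsilon^{-2d/(d+3)}+\epsilon^{-1})$ (**Corollary 5.1**). Its update time is large: polynomial in $n$ and the coordinate range for constant $k$.
- For $k$-means with $d\ge2$, the optimal online size is $\tilde\Theta(k\epsilon^{-2}s^{-3/d})$ when $s$ is at least polylogarithmic and $k^{2d/(d-1)}\le s\le c(k\epsilon)^{-\alpha}$. Here $\alpha=\min\{d/3,\,2d/(d+3)\}$ (**Corollary 5.2**).
- If $s\le ck$ and $k\le c\,\epsilon^{-d/2}$, every filter has size $\Omega(k^{1-4/d}\epsilon^{-2})$ (**Theorem 6.1**). On the line, for $s$ at least polylogarithmic, the optimal size of an online filter that serves all $k$ at once is $\tilde\Theta(\epsilon^{-2}s^{-3}+\epsilon^{-1})$ (**Corollary 6.1**).

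For constant $k$, the smallest online size is thus reached at memory $\tilde\Theta(\epsilon^{-\alpha})$. On the line this is the cube root of the coreset size. For $d\ge3$ it is as large as the coreset itself. All the lower bounds also hold for relative-error coresets, since those satisfy (1).

## 2 Preliminaries and Notations

We write $|\cdot|$ for the Euclidean norm, $B(r)$ for the closed ball of radius $r$ about the origin, and $t_+=\max\{t,0\}$. The letter $\zeta$ denotes a vector of independent uniform signs. The positive constants $c,C$, and all hidden constants, depend only on $d$ and the divergence.

**Definition 2.1 (Bregman divergence).** Let $\Phi$ be strictly convex and continuously differentiable on a convex set $\mathcal Z\subseteq\mathbb R^d$ with nonempty interior. Its divergence is
$$d_\Phi(a,x)=\Phi(a)-\Phi(x)-\langle\nabla\Phi(x),a-x\rangle .$$
It is *$\mu$-similar* if $\mu d_{\mathbf M}\le d_\Phi\le d_{\mathbf M}$ for some squared Mahalanobis distance $d_{\mathbf M}$ with $\mathbf M\succ0$.

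We scale $\Phi$ and absorb the condition number of $\mathbf M$ into $\mu$, so that
$$\mu|a-x|^2\le d_\Phi(a,x)\le|a-x|^2 .$$
Then $\Phi$ and $|a|^2-\Phi(a)$ are both convex, so $\nabla\Phi$ is $2$-Lipschitz.

For finite $\mathbf X\subset\mathcal Z$ let $f_{\mathbf X}(a)=\min_{x\in\mathbf X}d_\Phi(a,x)$. The cost of a weighted set is the weighted sum of the costs of its points. For all $a,b\in\mathcal Z$,
$$f_{\mathbf X}(a)\le 2|a-b|^2+\tfrac2\mu f_{\mathbf X}(b).\tag{2}$$

We write $\mathbf A_t$ for the first $t$ points and $\varphi_t$ for their mean. Input coordinates are multiples of $2^{-L}$ of absolute value at most $2^L$, where $L\ge\log_2(n/\epsilon)$ is an integer. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $L$. We always assume
$$2\le k\le n,\qquad \epsilon\le c,\qquad n\ge\epsilon^{-d-3}.$$

**Definition 2.2 (Filter).** A filter with memory $s\ge1$ carries an $s$-bit state from one input point to the next. It has free access to the parameters, the current index, a random string and unlimited computation. It knows the bound $n$ but not the actual length of the stream.

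At any step, and at the end of the stream, it may append records to a write-only output $\mathbf C$. A record is an input point with a nonnegative weight. On every fixed stream, with probability at least $0.9$, (1) must hold for all $\mathbf X\subset\mathcal Z$ with $|\mathbf X|\le k$.

The *size* of the filter is the maximum over streams of the expected number of records. The filter is *online* if it can write only $a_i$ at step $i$, and writes nothing at the end.

An online filter is correct on each prefix with probability at least $0.9$, since the stream could end there.

Besides Chernoff bounds and Hoeffding's lemma, we use the following standard facts [16].

**Theorem 2.1.**

1. *(Khintchine)* $\mathbb E|\langle\zeta,x\rangle|\ge|x|/\sqrt2$.
2. *(Convex Poincaré)* If $F$ is convex and $K$-Lipschitz, then $\operatorname{Var}F(\zeta)\le4K^2$.
3. *(Marton)* A uniform element of a nonempty set $\mathcal R\subseteq\{\pm1\}^m$ can be coupled with $\zeta$ so that the expected Hamming distance is at most $\sqrt{\frac m2\ln(2^m/|\mathcal R|)}$.

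## 3 Related Work

Guarantee (1) is due to Bachem, Lucic and Krause [2], and strong coresets for $\mu$-similar divergences appear in [3]. The online filter of [1] has size $\tilde O(k\epsilon^{-2})$ in our setting.

Woodruff, Zhong and Zhou [4] proved that online relative-error coresets need $\Omega(k\epsilon^{-2}\log n)$ points. Their instance has growing dimension and does not involve memory. We borrow their geometric repetition to gain the factor $\log n$. The offline size in unrestricted dimension is now known up to logarithmic factors [5].

The exponent $2d/(d+3)$ comes from the approximation of zonoids [6, 7]. Li, Lin and Woodruff [8] showed that sketching a sum of hinge functions in fixed dimension takes space $\tilde\Theta(\epsilon^{-2d/(d+3)})$, also in a stream. This is the closest counterpart of the large-memory end of our trade-off. In that work the summary is itself stored in memory. We are not aware of an earlier trade-off for clustering coresets in which memory is smaller than the output.

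Our lower bound treats blocks of the stream as communicating parties. It is related to the work of Huang and Yi [9], who bound the communication of distributed $\epsilon$-approximations through discrepancy. Alon, Gurel-Gurevich and Lubetzky [10] showed that limited memory restricts online load balancing. Averaging a Fourier transform over rotations and dilations is Beck's method [11].

Our algorithm uses the self-balancing walk of Alweiss, Liu and Sawhney [12] for repeated halving, as in kernel thinning [13]. Nikolov, Tang and Ullman [14] combine online balancing with a matrix factorization built online. We need a factorization that can be built in small memory. We obtain it from a sampled, online form of the reweighting method of Chazelle and Welzl [15]. Cancelling affine functions on small groups that few hyperplanes cross is Matoušek's idea [7].

## 4 Lower Bounds for Clustering Filters

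The hard stream is a sequence of random subsets of a grid with somewhat more than $s$ points. A filter that writes few records must err on a typical subset. We show that it cannot remember enough about these errors to cancel them later, so they add up like a random walk.

Replace $\Phi(a)$ by $r^{-2}\Phi(a_0+ra)$ for suitable dyadic constants $a_0,r$, and subtract an affine function. We may then assume that $\mathcal Z\supseteq B(\rho)$ with $\rho=14/\mu$, that $\Phi(0)=0$, and that $\nabla\Phi(0)=0$.

For a power of two $h$, let
$$P=h\mathbb Z^d\cap B(3),\qquad m=|P|=\Theta(h^{-d}).$$
We only use $h=\Omega(\sqrt\epsilon)$, so these points are legal inputs. For $z\in\mathbb R^P$ write $z(f)=\sum_pz_pf(p)$ and
$$\operatorname{err}(z)=\sup\{|z(f_{\mathbf X})|:\mathbf X\subset B(\rho),\ |\mathbf X|\le k\}.$$

**Definition 4.1.** A *witness of strength $W$* is a seminorm on $\mathbb R^P$ such that, for a constant $c_0>0$ and all $z$,
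$$\|z\|\le|z|,\qquad \mathbb E\|\zeta\|\ge c_0\sqrt m,\qquad \operatorname{err}(z)\ge W\|z\| .$$

The first two lemmas turn a witness into a lower bound.

**Lemma 4.1.** *Fix a witness. Let $\eta>0$ be small and $m$ large in terms of $c_0$. Let $\mathcal R=\mathcal R_1\times\dots\times\mathcal R_T\subseteq(\{\pm1\}^P)^T$ have density at least $e^{-\eta mT}$, and let $(\xi_1,\dots,\xi_T)$ be uniform in $\mathcal R$. Then for every $v\in\mathbb R^P$,*
$$\Pr\Big[\big\|\textstyle\sum_b\xi_b-v\big\|\le\tfrac{c_0}4\sqrt{mT}\Big]<\tfrac14 .$$

*Proof.* Couple each $\xi_b$ with a uniform $\zeta_b$ by Marton's inequality, independently for different $b$. Put $Z=\sum_b\zeta_b$ and $Y=\sum_b(\xi_b-\zeta_b)$. By independence and Cauchy–Schwarz,
$$\mathbb E|Y-\mathbb EY|^2\le4\sum_b\sqrt{\tfrac m2\ln(2^m/|\mathcal R_b|)}\le3\sqrt\eta\,mT .$$
So $\|Y-\mathbb EY\|<\frac{c_0}4\sqrt{mT}$ with probability at least $0.9$.

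Let $F=\|Z+\mathbb EY-v\|$. Since $Z$ is symmetric, $\mathbb EF\ge\mathbb E\|Z\|$. Write each $Z_p$ as $|Z_p|$ times an independent sign. Jensen's and Khintchine's inequalities then give
$$\mathbb E\|Z\|\ge\mathbb E|Z_p|\cdot\mathbb E\|\zeta\|\ge c_0\sqrt{mT/2}.$$
As a function of the $mT$ signs, $F$ is convex and $\sqrt T$-Lipschitz, so its variance is at most $4T$. For large $m$, Chebyshev's inequality gives $F\ge\frac{c_0}2\sqrt{mT}$ with probability at least $0.9$. The triangle inequality finishes the proof. ∎

**Lemma 4.2.** *Suppose there is a witness of strength $W$. There is a constant $\gamma>0$ such that the following holds for $m\ge1/\gamma$ and every integer $T\ge1$ with $mT\le\min\{n,\gamma W^2/\epsilon^2\}$. If $s\le\gamma m$ or $T=1$, then every filter with memory $s$ has size at least $\gamma mT$. If the filter is online, its size is at least $\gamma mT\lfloor\log_2(n/(mT))\rfloor$.*

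*Proof.* The stream has $T$ blocks. Block $b$ lists, in a fixed order, a uniformly random subset of $P$ with indicator vector $x_b$. Let $y_b\in\mathbb R_{\ge0}^P$ be the weight written during block $b$. Final output is counted in block $T$.

All relevant costs are bounded on $B(3)$. Hence (1) implies that, with probability at least $0.8$,
$$\operatorname{err}\Big(\sum_by_b-\sum_bx_b\Big)\le C_1\epsilon mT\tag{3}$$
for a constant $C_1$. This is the only consequence of correctness that we use. A single center of norm $4$ has cost in $[\mu,49]$ on $P$, so (3) also bounds the total output weight by $O(mT)$.

Suppose that the expected number of records is below $\gamma mT$. Round each entry of each $y_b$ to an adjacent integer, independently and without bias, and call the result $\tilde y_b$. Then
$$\mathbb E\Big|\sum_b(\tilde y_b-y_b)\Big|^2\le\gamma mT/4 .$$
Call a run *good* if (3) holds, there are at most $10\gamma mT$ records, and this rounding error has norm at most $2\sqrt{\gamma mT}$. A run is good with probability at least $0.8-0.1-1/16>1/2$. Fix the filter's random string and the random rounding thresholds so that at least half of all inputs are good. Since $\epsilon\sqrt{mT}\le\sqrt\gamma\,W$, every good input satisfies
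$$\Big\|\sum_bx_b-\sum_b\tilde y_b\Big\|\le(C_1+2)\sqrt{\gamma mT}.\tag{4}$$

The *transcript* consists of all the $\tilde y_b$, together with the length of each of the first $T-1$ blocks and the state after it. The part for block $b$ is determined by $x_b$ and the earlier parts. So the inputs with a given transcript form a product set.

Put $r=\lceil10\gamma mT\rceil$. The number of transcripts of good inputs is at most
$$\big(2^s(m+1)\big)^{T-1}\binom{mT}{r}\binom{O(mT)}{r}\le\exp\big(O(\gamma\log(1/\gamma))\,mT\big).$$
Product sets in which less than a quarter of the inputs are good contain good inputs of total probability at most $1/4$. Hence some product set $\mathcal R$ has at least a quarter of its inputs good, and has density at least $\frac14\exp(-O(\gamma\log(1/\gamma))mT)$. The vector $\sum_b\tilde y_b$ is constant on $\mathcal R$. For small $\gamma$, (4) now contradicts Lemma 4.1 with $\xi_b=2x_b-\mathbf 1$.

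For an online filter, concatenate $\lfloor\log_2(n/(mT))\rfloor$ independent stages of this kind. In stage $j=0,1,\dots$, repeat each point $2^j$ times. Fewer than $2^{j+1}mT$ points arrive up to the end of stage $j$. With probability at least $0.8$, (1) holds at both ends of the stage. Subtracting and dividing by $2^j$ gives (3), with $C_1$ chosen large enough, for the rescaled output of the stage. Treat the earlier stages as part of the filter's randomness. The argument above then shows that each stage produces at least $\gamma mT$ records in expectation. ∎

We next build witnesses out of clustering queries. A *similarity* is a map $S(a)=\lambda Q(a-y)$ with $\lambda\in[1,2]$, $Q$ orthogonal and $|y|\le2$.

**Definition 4.2.** Let $0<\ell\le1$ and $q=\Theta(\ell^{1-d})$. Functions $G_1,\dots,G_q$ on $\mathbb R^d$ form a *gadget of width $\ell$* if the following hold, where $G_\beta=\sum_j\beta_jG_j$ for $\beta\in\{\pm1\}^q$.

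- **(G1)** Each $G_\beta$ is a difference of two convex $1$-Lipschitz functions.
- **(G2)** $|z(G_\beta\circ S)|\le C\operatorname{err}(z)$ for all $\beta$, all $z$ and all similarities $S$.
- **(G3)** For each $j$ there is a unit vector $u_j$ such that $G_j((1+t)u_j+b)=t_+$ whenever $|t|\le\ell^2/8$, $b\perp u_j$ and $|b|\le\ell/8$.

**Lemma 4.3.** *If there is a gadget of width $\ell$ and $h\le c\ell^2$, then there is a witness of strength $W=\Theta(\sqrt{qh^3})$.*

*Proof.* Fix a nonzero, smooth, radial, compactly supported function $\kappa_0$. Let $\kappa=\Delta^d\kappa_0$, where $\Delta$ is the Laplacian, and let $\kappa_h=h^{-d}\kappa(\cdot/h)$. Then $\int\kappa=0$ and
$$|\hat\kappa(\omega)|^2\le C|\omega|^d(1+|\omega|)^{-d-1}.\tag{5}$$
Let $\theta(t)=\int(\kappa*\kappa)(v)(t-v_1)_+\,dv$. The Fourier transform of $\theta''$ is $\hat\kappa(\omega e_1)^2$, so $\theta$ is not identically zero. After dilating $\kappa_0$, we may assume that $|\theta|\ge c$ on a fixed interval $I$ of length $8\sqrt d$. Since $h$ is small, $\kappa_h$ is supported in $B(1/2)$.

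Define
$$\phi_j=\mathbf 1_{B(9)}\cdot(\kappa_h*G_j),\qquad\psi_j=\kappa_h*\phi_j,\qquad \mathcal N(z)=\sum_j\mathbb E_S|z(\psi_j\circ S)| .$$
Here $\lambda$ is uniform in $[1,2]$, $Q$ is Haar distributed, and $y$ is uniform in $B(1)$. We have $S(P)\subset B(8)$, and on $B(8)$ we have $\psi_j=\kappa_h*\kappa_h*G_j$. We check the three properties of a witness for a multiple of $\mathcal N$.

*Comparison with the error.* For fixed $S$, let $\beta_j$ be the sign of $z(\psi_j\circ S)$. Then
$$\sum_j|z(\psi_j\circ S)|=\int(\kappa_h*\kappa_h)(v)\;z\big(G_\beta(S(\cdot)-v)\big)\,dv .$$
For $|v|\le1$, the map $S(\cdot)-v$ is again a similarity. So (G2) gives $\mathcal N(z)\le C\operatorname{err}(z)$.

*Upper bound.* Let $g$ be convex and $1$-Lipschitz. Since $\int\kappa=0$, we have $|\kappa_h*g|\le Ch$. Also $\kappa_h*g$ is the convolution of $\Delta g$ with a function of $L_1$ norm $O(h^2)$ supported in $B(1/2)$. The measure $\Delta g$ is nonnegative and has mass $O(1)$ on $B(10)$. So $\int_{B(9)}|\kappa_h*g|=O(h^2)$, and therefore $\int_{B(9)}|\kappa_h*g|^2=O(h^3)$. Applying (G1) and averaging over $\beta$ gives
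$$\sum_j\|\phi_j\|_{L_2}^2=O(h^3).\tag{6}$$

For $\omega\neq0$, the random vector $Q\omega/\lambda$ has density $O(|\omega|^{-d})$. With (5), this gives
$$\mathbb E_{\lambda,Q}|\hat\psi_j(Q\omega/\lambda)|^2\le Ch^d(1+h|\omega|)^{-d-1}\|\phi_j\|_{L_2}^2 .$$
The function $\hat z(\omega)=\sum_pz_pe^{-i\langle\omega,p\rangle}$ has period $2\pi/h$ in each coordinate. The integral of $|\hat z|^2$ over a period cube is $(2\pi/h)^d|z|^2$. Extend the integral over $y$ to all of $\mathbb R^d$, apply Plancherel's theorem, and sum over the period cubes:
$$\mathbb E_S|z(\psi_j\circ S)|^2\le C\|\phi_j\|_{L_2}^2\int\frac{h^d|\hat z(\omega)|^2}{(1+h|\omega|)^{d+1}}\,d\omega\le C\|\phi_j\|_{L_2}^2|z|^2 .$$
By (6) and Cauchy–Schwarz, $\mathcal N(z)\le C_2\sqrt{qh^3}\,|z|$ for a constant $C_2$.

*Mean.* By (G3) and $h\le c\ell^2$, we have
$$\psi_j((1+t)u_j+b)=h\,\theta(t/h)\qquad\text{for } t\in hI,\ b\perp u_j,\ |b|\le\ell/16 .$$
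The preimage of this cylinder under $S$ lies in $B(3)$. It has thickness at least $4\sqrt d\,h$ and radius at least $\ell/32$, so it contains $\Omega((\ell/h)^{d-1})$ points of $P$. By Khintchine's inequality and $q=\Theta(\ell^{1-d})$,
$$\mathbb E\,\mathcal N(\zeta)\ge c\,qh(\ell/h)^{(d-1)/2}\ge c\sqrt{qh^3m}.$$

Thus $\mathcal N/(C_2\sqrt{qh^3})$ is the required witness. ∎

**Lemma 4.4.** *For every $\mu$-similar divergence and $k\ge2$, the single function $G_1(a)=(\langle e_1,a\rangle-1)_+$ is a gadget of width $1$.*

*Proof.* Only (G2) needs proof. We have $G_1(S(a))=\lambda(\langle u,a\rangle-t)_+$ for a unit vector $u$ and some $|t|\le3$.

For $|p|\le13$ let $\Psi(p)=\max_{a\in B(\rho)}(p\langle u,a\rangle-\Phi(a))$. The objective is zero at the origin and negative on the boundary. So the maximizer $x_p$ satisfies $\nabla\Phi(x_p)=pu$, and
$$d_\Phi(a,x_p)=\Phi(a)-p\langle u,a\rangle+\Psi(p).$$
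The function $\Psi$ is convex and continuous, with $\Psi(0)=0$. Taking $a=pu/2$ gives $\Psi(p)\ge p^2/4$. Hence $\Psi(p+1)-\Psi(p)$ is at least $3$ at $p=12$ and at most $-3$ at $p=-13$. Choose $p$ at which it equals $t$. Then
$$f_{\{x_p\}}(a)-f_{\{x_p,x_{p+1}\}}(a)=(\langle u,a\rangle-t)_+ ,$$
which gives (G2). ∎

**Theorem 4.1.** *For every $\mu$-similar divergence and $k\ge2$, a filter with memory $s$ has size*
$$\Omega\big(\epsilon^{-2}s^{-3/d}+\epsilon^{-2d/(d+3)}\big).$$
*For an online filter, this bound holds with an additional factor $\log n$, and the size is also $\Omega(1/\epsilon)$.*

*Proof.* Let $s_0=c\,\epsilon^{-2d/(d+3)}$, and first suppose $s\le s_0$. Choose $h=\Theta(s^{-1/d})$ small enough that Lemma 4.3 applies and $m\ge s/\gamma$. By Lemma 4.4 there is a witness with $W^2=\Theta(s^{-3/d})$. If the constant in $s_0$ is small, then $T=\lfloor\gamma W^2/(\epsilon^2m)\rfloor\ge1$. Lemma 4.2 gives size $\Omega(\epsilon^{-2}s^{-3/d})$.

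For arbitrary $s$, use the grid chosen for $s_0$ and take $T=1$. This gives size $\Omega(s_0)$, which dominates the first term when $s>s_0$. In both cases $mT=O(\sqrt n)$, so an online filter pays a factor $\Omega(\log n)$.

Finally, feed an online filter copies of one point, so that $f_\varphi=0$. With probability at least $0.9$, the total weight after $t$ steps lies in $[(1-\epsilon)t,(1+\epsilon)t]$. These intervals are disjoint for $t\le1/(3\epsilon)$. So each of these steps writes a record with probability at least $0.8$. ∎

### 4.1 Lower Bounds for $k$-means Clustering

With more centers, many faces of one Voronoi cell can be switched on and off independently.

**Lemma 4.5.** *For the squared Euclidean distance with $d\ge2$, there is a gadget of width $\ell$ whenever $Ck^{-1/(d-1)}\le\ell\le1/10$.*

*Proof.* Let $u_1,\dots,u_q$ be a maximal $4\ell$-separated set of unit vectors, so $q=\Theta(\ell^{1-d})$. Among the unit vectors at distance at least $\ell$ from all the $u_j$, choose a maximal $\ell$-separated set $V$. Every unit vector is within $2\ell$ of $V$. Indeed, if it is closer than $\ell$ to some $u_j$, first move it away from $u_j$ along a great circle until the distance is $\ell$. Also $1+|V|+q\le k$ when $C$ is large.

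For a finite set $U$ of unit vectors, let $g_U(a)=\max_{u\in U}(\langle u,a\rangle-1)_+$. The centers $\{0\}\cup2U$ have cost $|a|^2-4g_U(a)$. Define
$$G_j=g_{V\cup\{u_j\}}-g_V .$$
If $G_j(a)>0$, then $a/|a|$ is closer to $u_j$ than to $V$, and so its distance from $u_j$ is less than $2\ell$. This holds for at most one $j$. Therefore
$$G_\beta=g_{V^+}-g_{V^-},\qquad\text{where } V^\pm=V\cup\{u_j:\beta_j=\pm1\}.$$
This proves (G1). It also shows that $G_\beta\circ S$ is $\lambda^2/4$ times the difference of the costs of the center sets $S^{-1}(\{0\}\cup2V^\mp)\subset B(4)$. This proves (G2).

For (G3), let $a=(1+t)u_j+b$, let $u\in V$, and put $r=|u-u_j|\ge\ell$. Then
$$\langle u,a\rangle\le1-r^2/2+|t|+r|b|<1 .$$
So $g_V(a)=0$ and $G_j(a)=t_+$. ∎

**Theorem 4.2.** *For $k$-means and $s\le c\,\epsilon^{-2d/(d+3)}$, a filter with memory $s$ has size*
$$\Omega\big(\min\{k,s^{(d-1)/(2d)}\}\;\epsilon^{-2}s^{-3/d}\big).$$
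*For an online filter, the bound holds with an additional factor $\log n$.*

*Proof.* If the minimum is bounded by a constant, use Theorem 4.1. Otherwise $d\ge2$. Choose $h=\Theta(s^{-1/d})$ as before, and let $\ell=C\max\{k^{-1/(d-1)},\sqrt h\}\le1/10$. Lemmas 4.5 and 4.3 give a witness with
$$W^2=\Theta\big(\min\{k,s^{(d-1)/(2d)}\}\,s^{-3/d}\big).$$
Apply Lemma 4.2 with $T=\lfloor\gamma W^2/(\epsilon^2m)\rfloor\ge1$. Here $mT=O(\sqrt s\,\epsilon^{-2})=O(n^{3/4})$. ∎

## 5 Online Coresets with Bounded Working Space

Our filter repeatedly halves the stream. It gives each point a sign on arrival, and keeps the positive points with doubled weight. To choose the signs it attaches points to a small number of *nodes*, so that errors at the same node can cancel. The main difficulty is to find good nodes online, in small memory and for an arbitrary arrival order.

Let $\mathcal U$ be the set of points of $B(1)$ whose coordinates are multiples of $2^{-CL}$. A *test* is a symmetric function $\tau:\mathcal U^2\to[0,1]$ with $\tau(a,a)=0$. A finite family $\mathcal T$ of tests is *$(h,K)$-packing* if the following holds for every distribution on $\mathcal T$: any set of more than $K$ points contains distinct $a,b$ with $|a-b|\le h$ and $\mathbb E\,\tau(a,b)\le h$.

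> **Algorithm 1: `Attach`$(\mathcal T,h,N,\Lambda)$**, for at most $N$ points of $\mathcal U$.
>
> Keep a list of active nodes and a list of stored edges, both initially empty. Define $w(\tau)=\prod_{e\text{ stored}}(1+\tau(e))$ and $w(\mathcal T)=\sum_\tau w(\tau)$. These weights are recomputed when needed. For each arriving point $a$:
>
> 1. Look for an active node $\nu$ with $|a-\nu|\le h$ and $\sum_\tau w(\tau)\tau(a,\nu)\le2h\,w(\mathcal T)$.
> 2. If there is one, attach $a$ to it, and store the edge $(a,\nu)$ with probability $p=\min\{1,\Lambda/(hN)\}$.
> 3. Otherwise open an active node at $a$, and attach $a$ to it.
> 4. If $w(\mathcal T)$ has more than doubled since the current phase began, retire all active nodes and begin a new phase.

**Lemma 5.1.** *Let $\mathcal T$ be $(h,K)$-packing, with $h\le1$ and $\Lambda\ge1+\ln|\mathcal T|$. There are never more than $K$ active nodes. With probability at least $1-2e^{-\Lambda/3}$, there are $O(\Lambda)$ phases and at most $2\Lambda/h$ stored edges, and*
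$$\sum_a\tau(a,\nu(a))\le20(hN+\Lambda)\qquad\text{for all }\tau\in\mathcal T,$$
*where $\nu(a)$ is the node to which $a$ is attached.*

*Proof.* Let $w^*$ be the weights when the latest node of a phase was opened. Take two nodes $\nu,\nu'$ of that phase with $|\nu-\nu'|\le h$. Let $w$ be the weights when the later of the two was opened. Weights only increase, so
$$\sum_\tau w^*(\tau)\tau(\nu,\nu')\ge\sum_\tau w(\tau)\tau(\nu,\nu')>2h\,w(\mathcal T)\ge h\,w^*(\mathcal T).$$
By the packing property, the phase has at most $K$ nodes.

By a Chernoff bound, at most $2\Lambda/h$ edges are stored, except with probability $e^{-\Lambda/3}$. Each stored edge multiplies $w(\mathcal T)$ by at most $1+2h$, so $w(\mathcal T)\le e^{5\Lambda}$. This bounds the number of phases. Since $1+t\ge2^t$ on $[0,1]$, it also gives $\sum_{e\text{ stored}}\tau(e)\le8\Lambda$ for every $\tau$.

For $t\in[0,1]$ we have $1-p+pe^{-t}\le e^{-pt/2}$. Hence
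$$\exp\Big(\frac p2\sum_a\tau(a,\nu(a))-\sum_{e\text{ stored}}\tau(e)\Big)$$
is a supermartingale. Except with probability $|\mathcal T|e^{-2\Lambda}\le e^{-\Lambda}$, its final value is at most $e^{2\Lambda}$ for all $\tau$. Then $\sum_a\tau(a,\nu(a))\le20\Lambda/p$. ∎

Let $\mathcal G_k$ be the class of maxima of at most $k$ affine functions $\langle x,\cdot\rangle+t$ with $|x|\le1$ and $|t|\le1$. Rounding all coefficients toward zero to multiples of $2^{-L}$ gives a subclass $\mathcal G'_k$ of size $2^{O(kL)}$. It approximates $\mathcal G_k$ on $B(1)$ within $O(2^{-L})$.

For $g\in\mathcal G_k'$, let $\pi_a$ be the first of its affine pieces that attains the maximum at $a$. We use two families of tests:
$$\tau_g(a,b)=\min\Big\{1,\frac{\langle\nabla\pi_a-\nabla\pi_b,\,a-b\rangle}{2h}\Big\},\qquad\tau_H(a,b)=|\mathbf 1_H(a)-\mathbf 1_H(b)| .$$
Here $g$ ranges over $\mathcal G_k'$, and $H$ ranges over the $2^{O(L)}$ intersections of $\mathcal U$ with closed halfspaces. The inner product is nonnegative by convexity.

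**Lemma 5.2.** *For $h\le1/2$, the tests $\tau_g$ are $(h,O(h^{-d}))$-packing. The tests $\tau_H$ are $(h,O(h^{-d}\log^d(1/h)))$-packing.*

*Proof.* For the first claim we use Minty's parametrization of a monotone map. Given a distribution on $g$, let $D(a)=\mathbb E\nabla\pi_a$. The points $a+D(a)$ lie in $B(2)$. So among more than $Ch^{-d}$ points, two have images within distance $h$. For these two,
$$|a-b|^2+2\langle D(a)-D(b),a-b\rangle+|D(a)-D(b)|^2\le h^2 .$$
All three terms are nonnegative. Hence $|a-b|\le h$ and $\mathbb E\tau_g(a,b)\le h/4$.

For the second claim, suppose that $K\ge2$ points contain no suitable pair. Mix the given distribution equally with the halfspace $\{a:\langle e_i,a\rangle\ge t\}$, where $i\in\{1,\dots,d\}$ and $t\in[-1,1]$ are uniform. Each pair is then separated with probability at least $h/(4d)$. By a union bound, some $r=\lceil8d\ln K/h\rceil$ halfspaces separate all pairs. These halfspaces define $O(r^d)$ cells. So $K=O(r^d)$, which gives the claim. ∎

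The next lemma is the self-balancing walk of [12]. We include its short proof; see also [13].

**Lemma 5.3.** *Fix vectors $v_i$ with $|v_i|^2\le\Gamma$. Let $y_0=0$, $y_i=y_{i-1}+\sigma_iv_i$ and $b_i=-\langle y_{i-1},v_i\rangle/\Gamma$. If $|b_i|\le1$, let $\sigma_i$ be a random sign with mean $b_i$. Otherwise let $\sigma_i=b_i$. Then for all $i$, all $u$ and all $t>0$,*
$$\Pr\big[|\langle u,y_i\rangle|>t|u|\big]\le2e^{-t^2/(2\Gamma)} .$$

*Proof.* Put $u'=u-\langle u,v_i\rangle v_i/\Gamma$. Hoeffding's lemma gives
$$\mathbb E\big[e^{\langle u,y_i\rangle}\mid y_{i-1}\big]\le e^{\langle u',y_{i-1}\rangle+\langle u,v_i\rangle^2/2}.$$
Since $|u'|^2\le|u|^2-\langle u,v_i\rangle^2/\Gamma$, induction gives $\mathbb Ee^{\langle u,y_i\rangle}\le e^{\Gamma|u|^2/2}$ for all $u$. The tail bound follows. ∎

**Lemma 5.4.** *Let $h=2^{-J}$ with $1\le J=O(L)$, let $N\le2n$, and fix $\chi:\mathcal U\to[0,1]$. A stream of at most $N$ points of $\mathcal U$ can be signed online with $\tilde O(h^{-d}+k/h)$ bits of memory so that, with probability at least $1-2^{-L}$,*
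$$\Big|\sum_{i\le t}\sigma_ig(a_i)\Big|=\tilde O\Big(\sqrt{kNh^3}+k^2\big(1+h^{(3-d)/2}\big)\Big)\tag{7}$$
*for all $t$ and all $g\in\mathcal G_k\cup\{\chi\}$.*

*Proof.* It suffices to treat $\mathcal G'_k$ and to round $\chi$ to multiples of $2^{-L}$. This changes the sums by $O(1)$.

*The tree.* Run `Attach` on the input with the tests $\tau_g$, scale $h$ and $\Lambda=CkL$. Its nodes form level $J$. For $j=J-1,\dots,1$, pass each newly opened node of level $j+1$ to a copy of `Attach` with the tests $\tau_H$, scale $2^{-j}$ and $\Lambda=CL$. The nodes of this copy form level $j$. Attach all nodes of level $1$ to a root at the origin, which forms level $0$.

By Lemmas 5.1 and 5.2, level $j$ has $\tilde O(k2^{jd})$ nodes in total. We use this as the length bound for the copy that receives them. Condition on the tree, and assume that all copies succeed. Then every halfspace separates only $\tilde O(k2^{j(d-1)})$ nodes of level $j$ from their parents. For $j=1$ this is just the bound on the number of nodes.

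*The vectors.* A point $a_i$ has ancestors $\nu_J,\dots,\nu_0$, and $|a_i-\nu_j|\le2^{1-j}$. Give each node its own block of $d+1$ coordinates. The vector $v_i$ has the following entries, and is zero elsewhere:

- $(1,\,2^j(a_i-\nu_j))$ in the block of each ancestor $\nu_j$;
- $\chi(a_i)$ in one common coordinate;
- $1$ in a coordinate private to $i$.

Thus $|v_i|^2=O(L)$. Run the walk of Lemma 5.3 with $\Gamma=CL^2$. Taking $u=v_i$ at time $i-1$ shows that every $\sigma_i$ is a sign, except with probability $2^{-2L}$.

*Memory.* Private coordinates and the blocks of retired nodes of level $J$ never affect a later step, so we discard them. There remain $O(h^{-d})$ active nodes at level $J$, and $\tilde O(2^{jd})$ nodes in total at each level $j<J$. There are $\tilde O(k/h)$ stored edges. Each node, with its counters and parent pointer, takes $O(L)$ bits, and so does each edge.

*Discrepancy.* For $g\in\mathcal G'_k$ write
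$$g(a_i)=\pi_{\nu_0}(a_i)+\sum_{j=1}^J(\pi_{\nu_j}-\pi_{\nu_{j-1}})(a_i)+r_i,\qquad r_i=(\pi_{a_i}-\pi_{\nu_J})(a_i).$$
This says that $g(a_i)=\langle u_g,v_i\rangle$ for a vector $u_g$ that does not depend on $i$ or on the signs. Its root block has squared norm at most $2$. At a node $\nu$ of level $j\ge1$ with parent $\nu'$, its block is
$$\big((\pi_\nu-\pi_{\nu'})(\nu),\ 2^{-j}(\nabla\pi_\nu-\nabla\pi_{\nu'})\big).$$
The function $\pi_\nu-\pi_{\nu'}$ is $2$-Lipschitz, nonnegative at $\nu$ and nonpositive at $\nu'$. So the block has squared norm at most $20\cdot4^{-j}$. The block vanishes unless $\nu$ and $\nu'$ are separated by one of the at most $k^2$ halfspaces that compare two pieces of $g$.

The private coordinates of $u_g$ are the $r_i$. They satisfy $0\le r_i\le2h\,\tau_g(a_i,\nu_J)\le2h$. Lemma 5.1 therefore gives $\sum_ir_i^2\le80h^2(hN+CkL)$. Altogether,
$$|u_g|^2=\tilde O\Big(Nh^3+k^3\sum_{j=0}^J2^{j(d-3)}\Big)=\tilde O\big(Nh^3+k^3(1+h^{3-d})\big).$$
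The function $\chi$ corresponds to a unit vector. Lemma 5.3 and a union bound over the $2^{O(kL)}$ pairs $(g,t)$ give (7). For large constants $C$, the total failure probability is at most $2^{-L}$. ∎

We now reduce clustering to this bounded problem by splitting the stream into rings. Given a parameter $s$, choose a power of two $h=\Theta(s^{-1/d})$ with $h\le1/2$, and put $\delta=\epsilon/(CL^2)$. Let $N_0$ be the least power of two such that the bound in (7) is at most $\delta N$ for all $N\ge N_0$. Then
$$N_0=\tilde O\Big(k\epsilon^{-2}s^{-3/d}+k^2\epsilon^{-1}\big(1+s^{(d-3)/(2d)}\big)\Big).$$

> **Algorithm 2: `BalancedFilter`**
>
> Write $a_1$ with weight $1$. Process each later point immediately, as follows.
>
> 1. If $2^j<i\le2^{j+1}$, put $o=\varphi_{2^j}$. Let $R$ be the power of two with $R/2<|a_i-o|\le R$, and let $b_i=(a_i-o)/R$. If $a_i=o$, use $R=0$ and $b_i=0$. The pair $(j,R)$ is the *group* of $a_i$.
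> 2. Cut each group into consecutive batches of capacities $1,2,4,\dots$.
> 3. A batch of capacity $M$ passes through $(\log_2(M/N_0))_+$ rounds. Round $r=0,1,\dots$ signs the points $b_i$ that reach it, using an independent copy of Lemma 5.4 with $N=2M/2^r$. It takes $\chi(b)=d_\Phi(o+Rb,o)/R^2$, with value $0$ where this is undefined.
> 4. A point starts with weight $1$. On a negative sign it is dropped. On a positive sign its weight doubles and it enters the next round. Write $a_i$ if it survives all rounds.
>
> Halt if a subroutine exceeds its length or memory bound, or produces a value that is not a sign.

**Theorem 5.1.** *For every $\mu$-similar divergence and $1\le s\le n$, `BalancedFilter` is an online filter with memory $\tilde O(s+ks^{1/d})$ and size*
$$\tilde O\Big(k\epsilon^{-2}s^{-3/d}+k^2\epsilon^{-1}\big(1+s^{(d-3)/(2d)}\big)\Big).$$
*With probability at least $0.99$, it satisfies (1) on all prefixes simultaneously.*

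*Proof.* The means $o$ are dyadic and can be stored exactly, and all $b_i$ lie in $\mathcal U$. There are $O(L^2)$ groups, $O(L^3)$ batches and $O(L^4)$ rounds. The input of each round is independent of that round's own coins. So with probability at least $0.99$, no application of Lemma 5.4 fails.

In a batch of capacity $M$, each round changes the weighted sum of any $g\in\mathcal G_k\cup\{\chi\}$, over any prefix, by at most $2\delta M$. The constant function $1$ belongs to $\mathcal G_k$, so the total weight stays below $2M$. By induction on $r$, the length bounds are respected. Each batch writes at most $2N_0$ records. This proves the bounds on memory and size.

Fix a prefix $\mathbf A_t$, a query $\mathbf X$ and a group. Ignore the centers that are not nearest to any point of the group. By (2), each remaining center $x$ satisfies $|x-o|^2=O(R^2+f_{\mathbf X}(o))$. For $a=o+Rb$ we have the identity
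$$d_\Phi(a,x)=R^2\chi(b)+d_\Phi(o,x)-R\langle\nabla\Phi(x)-\nabla\Phi(o),b\rangle .$$
Since $\nabla\Phi$ is $2$-Lipschitz, it follows that on the group
$$f_{\mathbf X}(a)=R^2\chi(b)-C\big(R^2+f_{\mathbf X}(o)\big)g(b)\qquad\text{for some }g\in\mathcal G_k .$$

The batches started so far have total capacity at most twice the number of points that the group has received. So the error of the group is $O(L\delta)(R^2+f_{\mathbf X}(o))$ per point. By (2), this is $O(L\delta)(|a-o|^2+f_{\mathbf X}(a))$ for every point $a$ of the group.

It remains to sum over the groups. Let $V=\sum_{i\le t}|a_i-\varphi_t|^2\le f_{\varphi_t}(\mathbf A_t)/\mu$. By convexity, $2^j|\varphi_{2^j}-\varphi_t|^2\le V$ whenever $2^j\le t$. Hence the sum of $|a_i-o|^2$ over the prefix is $O(LV)$. The total error is therefore $O(L^2\delta)(f_{\mathbf X}(\mathbf A_t)+f_{\varphi_t}(\mathbf A_t))$, which gives (1). ∎

The algorithm enumerates its tests, so it spends time $2^{O(kL)}$ per point.

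Recall that $\alpha=\min\{d/3,\,2d/(d+3)\}$. When $s\le(k\epsilon)^{-\alpha}$, the first term in Theorem 5.1 dominates.

**Corollary 5.1.** *For every $\mu$-similar divergence, constant $k\ge2$ and $s\ge L^C$, the optimal size of an online filter with memory $s$ is*
$$\tilde\Theta\big(\epsilon^{-2}s^{-3/d}+\epsilon^{-2d/(d+3)}+\epsilon^{-1}\big).$$
*Here the constants may also depend on $k$.*

*Proof.* The lower bound is Theorem 4.1. For the upper bound, use Theorem 5.1 with parameter $\min\{s/L^C,\epsilon^{-\alpha}\}$. At parameter $\epsilon^{-\alpha}$, its first term is of order $\max\{\epsilon^{-1},\epsilon^{-2d/(d+3)}\}$. ∎

### 5.1 Online Coresets for $k$-means Clustering

For $k$-means, the bounds also match in their dependence on $k$ over a range of $s$.

**Corollary 5.2.** *For $k$-means with $d\ge2$ and*
$$\max\{L^C,k^{2d/(d-1)}\}\le s\le c(k\epsilon)^{-\alpha},$$
*the optimal size of an online filter with memory $s$ is $\tilde\Theta(k\epsilon^{-2}s^{-3/d})$.*

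*Proof.* The lower bound is Theorem 4.2. We have $ks^{1/d}\le s^{(d+1)/(2d)}\le s^{3/4}$. So for large $C$, Theorem 5.1 with parameter $s/L^C$ uses at most $s$ bits. Its first term dominates. ∎

## 6 Non-Parametric Coresets for Clustering

Following [1], a coreset is *non-parametric* if it satisfies (1) with $k=n$. We first bound the size when the number of centers exceeds the number of bits of memory. This is the regime of `ParametricFilter` for large $k$.

**Theorem 6.1.** *For every $\mu$-similar divergence, if $s\le ck$ and $k\le c\,\epsilon^{-d/2}$, then a filter with memory $s$ has size $\Omega(k^{1-4/d}\epsilon^{-2})$. Whatever its memory, a filter for non-parametric coresets has size $\Omega(\epsilon^{-d/2})$.*

*Proof.* Choose the grid of Section 4 with $m\le k$ and $m=\Theta(k)$. By continuity, each $p\in P$ has a point $x_p$ with $|x_p-p|\le h/2$ and $d_\Phi(p,x_p)=\mu h^2/4$. For $I\subseteq P$, the centers $\{x_p:p\in I\}\cup(P\setminus I)$ have cost $(\mu h^2/4)\mathbf 1_I$ on $P$.

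Taking $I$ to be the positive or the negative support of $z$ gives $\operatorname{err}(z)\ge\mu h^2\|z\|_1/8$. So $\|z\|_1/\sqrt m$ is a witness with $W^2=\Theta(m^{1-4/d})$. The bound on $k$ ensures that $m\le\gamma W^2/\epsilon^2$, and we have $W^2/\epsilon^2=O(\sqrt n)$. Lemma 4.2 with the largest allowed $T$ gives the first claim. Taking $k=\lfloor c\,\epsilon^{-d/2}\rfloor$ and $T=1$ gives the second. ∎

A filter with unlimited memory can write a smallest coreset at the end of the stream, so the second claim also holds offline. For $d\ge5$ it contradicts the non-parametric size $\tilde O(\epsilon^{-2})$ asserted in Theorem 5.2 of [1]. The proof of Lemma 5.3 there bounds an expectation for each fixed query, whereas the sampling score is a supremum over queries. We do not use that theorem.

On the line, the number of centers does not affect the trade-off.

**Corollary 6.1.** *For $d=1$, every $\mu$-similar divergence and $s\ge L^C$, the optimal size of an online filter with memory $s$ for non-parametric coresets is $\tilde\Theta(\epsilon^{-2}s^{-3}+\epsilon^{-1})$.*

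*Proof.* The lower bound is Theorem 4.1. On $[-1,1]$, every $g\in\mathcal G_n$ is an affine function with coefficients $O(1)$, plus a nonnegative combination of hinges $(a-t)_+\in\mathcal G_2$ with total coefficient at most $2$. So (7) for $k=2$ implies the same bound for all of $\mathcal G_n$, up to a constant factor. The proofs of Theorem 5.1 and Corollary 5.1 then apply to `BalancedFilter` run with $k=2$. ∎

## 7 Conclusion

In fixed dimension and for constant $k\ge2$, giving an online filter $s$ bits of working space divides its optimal size by $s^{3/d}$, up to logarithmic factors, until the size reaches its unrestricted optimum. In particular, the exponent of $1/\epsilon$ in `ParametricFilter` is the best possible for its working space.

Three questions remain open. Our bounds do not determine the dependence on $k$ in general outside Corollary 5.2 and the line. We have not tracked the dependence on $d$ and $\mu$. Finally, we do not know whether the trade-off can be attained with update time polynomial in $s$, $k$ and $L$.
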